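\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[bottom=1.25in, top=1.25in, left=1in, right=1in]{geometry}
\usepackage{enumitem}
\usepackage{amsthm, amssymb, amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\fcost}{fair-cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{{\sf OPT}}
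\newcommand{\oracle}{\textsc{Fair-Centers}}
\newcommand{\RS}{\textsc{Round-Spectrum}}
\newcommand{\RG}{\textsc{Round-Gaussian}}
\allowdisplaybreaks

\title{Socially Fair Linear and Affine Subspace Approximation\\ with the Optimal Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In socially fair subspace approximation, the data consists of $\ell$ groups, and we seek one subspace that minimizes the largest group-wise error, measured with the $z$-th power of distances. For $z>2$ and a single group, it is NP-hard to beat the ratio $\gamma_z$, the $L_z$ norm of a standard Gaussian. For $\ell$ groups, Gorantla, Gowda, Deshpande and Louis obtained the ratio $\sqrt2\,\ell^{1/z}\gamma_z$ and asked for the optimal ratio when $\ell$ is a constant.
We show that fairness does not change the approximability of this problem. For every $z\ge2$, and for linear or affine subspaces of any dimension, we give a $(1+\eps)\gamma_z$-approximation in time $(2\ell)^{\cO_\eps(\ell)}$ times a polynomial. The same holds for fitting $k$ subspaces to $k$ given clusters.
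More generally, for every $m\le \ell$ we get the ratio $(1+\eps)\big(\gamma_z+\sqrt{2\ln\lceil \ell/m\rceil}\big)$ in time $(2m)^{\cO_\eps(m)}$ times a polynomial.
The dependence on $\ell$ is nearly optimal: under the randomized Exponential Time Hypothesis, even the ratio $(\log\ell)^c$ needs time $2^{\ell^{1-o(1)}}$, for some constant $c>0$.
\end{abstract}

\section{Introduction}
\label{sec:problem}
High-dimensional data is often summarized by one subspace, as in Principal Component Analysis (PCA), or by a few subspaces, as in subspace clustering. A summary with small total error can still describe one demographic group much worse than another \cite{STMSV2018}. The socially fair objective addresses this by minimizing the error of the worst-served group. We study how much harder this makes the problem, both in approximation ratio and in running time.

The following problem was introduced, for linear subspaces, by Gorantla, Gowda, Deshpande and Louis \cite{GGDL2022}.

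\begin{definition}[\textbf{socially fair $(q,k,z)$ subspace clustering}]
\label{def:main}
The input is a multiset $X$ of $n$ points in $\R^d$ split into groups $X_1,\dots,X_\ell$, weights $w:X\to\R_{>0}$, and integers $k\ge1$ and $q<d$. The goal is to find linear (or affine) subspaces $V=(V_1,\dots,V_k)$ of dimension $q$ that minimize
\[
\fcost(V,X):=\max_{j\in[\ell]}\cost(V,X_j),\quad\text{where}~~
\cost(V,X_j):=\Big(\sum_{x\in X_j}w(x)\min_{i\in[k]}\dist(x,V_i)^z\Big)^{1/z}.
\]
The case $k=1$ is called \emph{socially fair subspace approximation}.
\end{definition}

The usual weights are $w(x)=1/|X_j|$ for $x\in X_j$. Throughout, $z\ge2$ is a fixed rational number, $q$ is part of the input, $L$ is the bit complexity of the coordinates and weights, and $\opt$ is the optimal cost. We write
\[
\gamma_z:=\big(\E_{g\sim N(0,1)}|g|^z\big)^{1/z},\qquad\text{so that }\gamma_2=1\text{ and }\gamma_z=\Theta(\sqrt z).
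\]
Both the coreset framework and the Lloyd-like heuristic of \cite{GGDL2022} reduce the clustering problem to an oracle for the following task.

\begin{definition}[\textbf{the \oracle\ problem for subspaces}]
\label{def:oracle}
In addition to the input of Definition~\ref{def:main}, we are given a partition $P_1,\dots,P_k$ of $X$. The goal is to find $q$-dimensional subspaces $V_1,\dots,V_k$ that minimize
\[
\max_{j\in[\ell]}\Big(\sum_{i\in[k]}\sum_{x\in P_i\cap X_j}w(x)\dist(x,V_i)^z\Big)^{1/z}.
\]
\end{definition}

The algorithm of \cite{GGDL2022} for this problem has ratio $\sqrt2\,\ell^{1/z}\gamma_z$. That paper closes by asking for optimal approximation algorithms, for center-based and for affine subspace objectives, that run in time polynomial in $k$, $n$ and $d$ when $z$ and $\ell$ are constants. For subspaces with an unknown partition no finite ratio is possible unless $\mathrm P=\mathrm{NP}$. Indeed, it is NP-hard to decide whether a point set can be covered by $k$ lines in the plane \cite{MT1982}, or by two hyperplanes \cite{BFG2025}. The question for subspaces is therefore about a single subspace and about Definition~\ref{def:oracle}. We answer it in both cases.

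\paragraph{Subspace Approximation.}
For one group and $z=2$, PCA is optimal. For larger $z$, \cite{DTV2011} round a convex relaxation and obtain a ratio of roughly $\sqrt2\gamma_z$, which improves to $\gamma_z$ for hyperplanes. For $z>2$, any constant ratio below $\gamma_z$ is NP-hard \cite{GRSW2016}. At the other extreme, when every group is a single point, the affine problem asks for an outer radius of the point set, and for $q=d-1$ it asks for the width. Here semidefinite programming gives the ratio $\cO(\sqrt{\log n})$ \cite{NRT1999,VVYZ2007}, and some power of $\log n$ is hard under quasi-polynomial reductions \cite{VVYZ2007}.

\paragraph{Socially Fair Clustering and PCA.}
The socially fair center-based objective is due to \cite{GSV2021} and \cite{ABV2021}. See \cite{MV2021} for many groups, \cite{GSV2022} for a constant number of groups, and \cite{ABB2023} for parameterized approximation schemes. For subspaces, most work concerns $z=2$. In that case \cite{TSSMV2019} show that the semidefinite relaxation is exact for two groups but not for three, and they give a polynomial time algorithm when both $\ell$ and $q$ are constants. Later, \cite{SVWZ2024} gave a $(1+\eps)$-approximation in time exponential in $\poly(\ell,q,1/\eps)$. These results do not give an approximation scheme for three groups and unbounded $q$.

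Optimizing a constant number of objectives together can be strictly harder than optimizing one. Under the Unique Games Conjecture, this happens for Max-Cut \cite{BK2020}. Our results show that it does not happen for subspace approximation.

\paragraph{Our Contributions.} We prove the following results.
\begin{itemize}[leftmargin=*]
\item Socially fair subspace approximation has a $(1+\eps)\gamma_z$-approximation in time $(2\ell)^{\ell\cdot\poly(1/\eps)}\poly(n,d,L)$, for every dimension $q$ (Theorem~\ref{thm:main} with $m=\ell$). So the approximation threshold is $\gamma_z$ for every constant number of groups. For $z=2$ this is an efficient approximation scheme for fair low-rank approximation of arbitrary rank.
\item For any number of groups, we give a trade-off between time and ratio (Theorem~\ref{thm:main}). For example, for fixed $\delta\in(0,1)$ and $\eps>0$, time $2^{\ell^{1-\delta+o(1)}}\poly(n,d,L)$ gives the ratio $(1+\eps)(\gamma_z+\sqrt{2\delta\ln\ell})$. To our knowledge, this is new even for the width of a point set.
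\item The same guarantees hold for affine subspaces (Theorem~\ref{thm:affine}). We also implement \oracle\ with the optimal ratio $(1+\eps)\gamma_z$, in time polynomial in $k$, $n$, $d$ and $L$ for constant $\ell$ (Theorem~\ref{thm:oracle}).
\item Under the randomized Exponential Time Hypothesis (ETH), no algorithm with running time $2^{\ell^{1-\delta}}\poly(n,d,L)$ achieves a constant ratio, or even the ratio $(\log\ell)^c$ (Theorem~\ref{thm:eth}). Thus the exponent $\ell\log\ell$ is optimal up to a factor $\ell^{o(1)}$.
\end{itemize}

\section{Framework}
\label{sec:framework}
In this section we prove our main theorem, assuming two rounding routines that are implemented in Section~\ref{sec:rounding}.

\begin{theorem}[socially fair subspace approximation]
\label{thm:main}
There is a randomized algorithm that, given an instance of socially fair linear subspace approximation, a number $\eps\in(0,1)$ and an integer $m\in[\ell]$, runs in time $(2m)^{m\cdot\poly(1/\eps)}\poly(n,d,L)$ and, with probability at least $2/3$, returns a $q$-dimensional subspace $V$ with
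\[
\fcost(V,X)\le(1+\eps)\,\alpha\cdot\opt,\qquad\text{where}~~\alpha:=\gamma_z+\sqrt{2\ln\lceil\ell/m\rceil}.
\]
For $q=d-1$ the running time is $2^{m\cdot\poly(1/\eps)}\poly(n,d,L)$.
\end{theorem}

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $H$ is $P_H$, and $\lambda_r(Z)$ is the $r$-th largest eigenvalue of $Z$. We identify a $d\times s$ matrix $U$ with a vector in $\R^{ds}$, and write $U\otimes U$ for the outer product of this vector with itself. We describe the algorithm as if convex programs were solved exactly. Appendix~\ref{app:precision} deals with finite precision.

Let $r:=d-q$. We assume $q\ge1$, since the case $q=0$ is trivial. For $Z\succeq0$, define
\[
\varphi_j(Z):=\Big(\sum_{x\in X_j}w(x)\,(x^TZx)^{z/2}\Big)^{1/z}\quad\text{and}\quad\varphi(Z):=\max_{j\in[\ell]}\varphi_j(Z).
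\]
Then $\fcost(V,X)=\varphi(P_{V^\perp})$. The function $\varphi^2$ is convex because $z\ge2$. It is also homogeneous of degree one, and monotone in the semidefinite order.

\begin{lemma}
\label{lem:extract}
Let $Z\succeq 0$ with $\lambda_r(Z)>0$, and let $V$ be the orthogonal complement of its top $r$ eigenvectors. Then $\fcost(V,X)\le\varphi(Z)/\sqrt{\lambda_r(Z)}$.
\end{lemma}
\begin{proof}
We have $P_{V^\perp}\preceq Z/\lambda_r(Z)$.
\end{proof}

If $X$ has rank at most $q$, the problem is trivial. Otherwise the $(q+1)$-st singular value of the data matrix is at least $2^{-\poly(n,d,L)}$, and so $|\log\opt|\le\poly(n,d,L)$. By trying polynomially many scalings of the data, we may assume that
\begin{equation}
\label{eq:scale}
(1+\eps)^{-2}\le\opt\le(1+\eps)^{-1}.
\end{equation}
Let $\Pi$ be the projection onto the orthogonal complement of an optimal subspace. It has rank $r$, and $\varphi(\Pi)\le1$.

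It suffices to obtain the ratio $(1+\cO(\eps))\alpha$ when $1/\eps$ is an integer and $\eps\le1/100$. Call a matrix $Z\succeq0$ \emph{acceptable} if
\[
\lambda_r(Z)\ge1-25\eps\quad\text{and}\quad\varphi(Z)\le(1+C\eps)\alpha,
\]
where $C$ is a sufficiently large absolute constant. By Lemma~\ref{lem:extract} and \eqref{eq:scale}, our task is to find an acceptable matrix. We use the parameters
\begin{gather*}
h:=\big\lceil\eps^{-3}\ln(4m)\big\rceil,\qquad \Delta_0:=2h/\eps^4,\qquad \bar s:=\min\{r,\,4\Delta_0/\eps^2\},\\
R:=\sqrt{8m\ln(20/\eps)},\qquad \eta:=\frac{\eps^2}{R^2+\bar s^2},\qquad T:=\bar s+\lfloor4\bar s/\eta\rfloor .
\end{gather*}

The algorithm starts from the relaxation used in \cite{VVYZ2007,DTV2011,GGDL2022},
\[
\cF:=\{Z:\ 0\preceq Z\preceq I,\ \Tr Z=r,\ \varphi(Z)\le1\},
\]
which contains $\Pi$. It then moves to a second relaxation, which treats $s$ of the $r$ normal directions separately.

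\begin{definition}[\textbf{the relaxation $\cR(H)$}]
\label{def:relax}
Let $H\subseteq\R^d$ be a subspace of dimension $r-s$. The set $\cR(H)$ consists of the pairs $(A,U)$, where $A$ is a $d\times d$ matrix and $U$ is a random $d\times s$ matrix with jointly Gaussian entries and columns in $H^\perp$, such that
\[
0\preceq A\preceq I,\qquad \E[U^TU]=I_s,\qquad \varphi\big(A+\E[UU^T]\big)\le1 .
\]
The mean of $U$ is arbitrary, and its covariance may be singular or zero. Given $N\in\R^{d\times s}$, let
\[
S_1:=P_H(I-A)P_H\qquad\text{and}\qquad S_2:=\E\big[(U-N)\otimes(U-N)\big].
\]
The pair $(A,U)$ is \emph{$N$-concentrated} if $\|S_1\|\le2\eps^2$ and $\|S_2\|\le2\eta$.
\end{definition}

We represent $U$ by $M=\E U$ and $\Xi=\E[U\otimes U]$. These are the moments of a Gaussian exactly when $\Xi\succeq M\otimes M$. In the variables $(A,M,\Xi)$, the set $\cR(H)$ is convex and compact, and $S_1,S_2$ are affine functions with positive semidefinite values. Hence we can minimize $\max\{\|S_1\|/\eps^2,\|S_2\|/\eta\}$ over $\cR(H)$ in polynomial time. Suppose that no pair is $N$-concentrated. By the minimax theorem, there are then positive semidefinite operators $Y_1$ on $H$ and $Y_2$ on $\R^{ds}$ with
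\begin{equation}
\label{eq:dual}
\Tr Y_1+\Tr Y_2=1\qquad\text{and}\qquad\frac{\langle Y_1,S_1\rangle}{\eps^2}+\frac{\langle Y_2,S_2\rangle}{\eta}\ge2\quad\forall (A,U)\in\cR(H).
\end{equation}
They are found by solving the dual convex program.

\begin{algorithm}[t]
\caption{One run of the framework for socially fair subspace approximation}
\label{alg}
\begin{algorithmic}[1]
\Require The weighted groups $X_1,\dots,X_\ell$, scaled as in \eqref{eq:scale}, and the numbers $q$, $m$, $\eps$.
\Ensure A positive semidefinite matrix, or failure.
\State Let $Z_0$ be the matrix of least Frobenius norm in $\cF$, and let $\Delta:=\Tr(Z_0-Z_0^2)$.
\If{$\Delta\ge\Delta_0$} \Return \RS$(Z_0)$.
\EndIf
\State Let $H$ be the span of the top $r$ eigenvectors of $Z_0$, and let $N$ be the $d\times0$ matrix.
\For{$T+1$ iterations}
\If{$\cR(H)$ contains an $N$-concentrated pair $(A,U)$} \Return \RG$(A,U)$.
\EndIf
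\State Compute $Y_1,Y_2$ as in \eqref{eq:dual}. Pick $i\in\{1,2\}$ uniformly at random, and fail if $Y_i=0$.
\State Let $\sum_a\mu_ay_ay_a^T$ be a spectral decomposition of $Y_i/\Tr Y_i$.
\State $y:=\sum_a\pm\sqrt{\mu_a}\,y_a$, with independent uniform signs.
\If{$i=1$} set $H:=H\cap y^\perp$ and append a zero column to $N$.
\Else{} set $N:=N+\tfrac12\sqrt\eta\,y$.
\EndIf
\EndFor
\State Fail.
\end{algorithmic}
\end{algorithm}

\paragraph{Overview of the framework.}
Gaussian rounding loses at most a factor $\gamma_z$ for each group in expectation. The difficulty is that every sample may be bad for some group. Instead of discarding a bad sample, we repair it. Lemma~\ref{lem:repair} shows that a typical Gaussian sample is within distance about $\sqrt m$ of a point where $m$ given nonnegative convex functions all nearly meet a common bound on their means. If the covariance of $U$ has operator norm much smaller than $1/m$, this repair hardly moves the columns of $U$, and they stay nearly orthonormal.

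The loop in Algorithm~\ref{alg} forces the covariance to be this small. Whenever it cannot be made small, the dual solution points toward the optimum, and a random step makes progress with probability depending only on $\eps$. The number of steps grows with the number $s$ of columns of $U$, so we cannot afford $s=r$. This is the purpose of $\Delta$. If $\Delta$ is large, then $Z_0$ can be rounded with so much independent randomness that no repair is needed. If $\Delta$ is small, then $Z_0$ already locates all but a few directions of $\Pi$.

Reducing variance before rounding is a known idea. It underlies conditioning and reweighting in semidefinite hierarchies \cite{BRS2011,RT2012,BKS2017}, and algorithms for simultaneous constraint satisfaction \cite{BKoS2015}. Moving a Gaussian sample into a convex set is an idea from discrepancy theory \cite{Rothvoss2017}.

\begin{lemma}
\label{lem:close}
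The initial subspace $H$ in Algorithm~\ref{alg} satisfies $\Tr\big(P_H(I-\Pi)\big)\le2\Delta$.
\end{lemma}
\begin{proof}
Since $Z_0$ has least norm in the convex set $\cF$, we have $\langle Z_0,\Pi\rangle\ge\|Z_0\|_F^2$. Therefore
\[
\|\Pi-Z_0\|_F^2=r-2\langle Z_0,\Pi\rangle+\|Z_0\|_F^2\le r-\|Z_0\|_F^2=\Delta .
\]
Among all projections of rank $r$, the matrix $P_H$ maximizes the inner product with $Z_0$, and so it minimizes the Frobenius distance to $Z_0$. Hence $\|P_H-\Pi\|_F\le2\sqrt\Delta$. Finally, $\|P_H-\Pi\|_F^2=2\Tr(P_H(I-\Pi))$.
\end{proof}

\begin{lemma}
\label{lem:search}
Suppose $\Delta<\Delta_0$. With probability at least $(\eps^2/4)^T$, Algorithm~\ref{alg} calls \RG\ on a concentrated pair in which $U$ has $s\le\bar s$ columns.
\end{lemma}
\begin{proof}
For the analysis, we maintain a $d\times s$ matrix $U^*$ with orthonormal columns in $\range(\Pi)\cap H^\perp$. This intersection has dimension at least $r-\dim H=s$, and it can only grow when $H$ shrinks. So whenever $H$ loses a dimension, we can append a column to $U^*$ and keep the old columns. Consider the two nonnegative potentials
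\[
\Phi_1:=\Tr\big(P_H(I-\Pi)\big)\qquad\text{and}\qquad\Phi_2:=\|U^*-N\|_F^2 .
\]
A step with $i=1$ increases $\Phi_2$ by exactly $1$. We call it \emph{good} if it decreases $\Phi_1$ by at least $\eps^2/2$. A step with $i=2$ does not change $\Phi_1$. We call it \emph{good} if it decreases $\Phi_2$ by at least $\eta/4$.

We claim that, whatever the history, an iteration that does not return makes a good step with probability at least $\eps^2/4$. The pair consisting of $A=\Pi-U^*U^{*T}$ and the constant matrix $U=U^*$ lies in $\cR(H)$. Since $P_HU^*=0$, this pair has
\[
S_1=P_H(I-\Pi)P_H\qquad\text{and}\qquad S_2=(U^*-N)\otimes(U^*-N).
\]
By \eqref{eq:dual}, at least one of the two cases below holds for this pair. The algorithm picks the corresponding index $i$ with probability $1/2$. In both cases $\|y\|=1$ and $\E[yy^T]=Y_i/\Tr Y_i$.

\paragraph{Case A:} $Y_1\ne0$ and $\langle Y_1,S_1\rangle\ge\eps^2\Tr Y_1$. Here $y\in H$, and $\Phi_1$ decreases by $y^T(I-\Pi)y$. This random variable lies in $[0,1]$ and has mean at least $\eps^2$. So it is at least $\eps^2/2$ with probability at least $\eps^2/2$.

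\paragraph{Case B:} $Y_2\ne0$ and $\langle Y_2,S_2\rangle\ge\eta\Tr Y_2$. The variable $\xi:=\langle y,U^*-N\rangle$ is a linear combination of independent signs. It is symmetric, and satisfies $\E\xi^2\ge\eta$ and $\E\xi^4\le3(\E\xi^2)^2$. The Paley--Zygmund inequality gives
\[
\Pr\big[\xi\ge\sqrt\eta/2\big]\ge\tfrac12\cdot\big(\tfrac34\big)^2\cdot\tfrac13\ge\eps^2/2 .
\]
On this event, $\Phi_2$ changes by $-\sqrt\eta\,\xi+\eta/4\le-\eta/4$. This proves the claim.

Initially $\Phi_2=0$, and $\Phi_1\le2\Delta_0$ by Lemma~\ref{lem:close}. A sequence of good steps from the start therefore contains at most $\min\{r,4\Delta_0/\eps^2\}=\bar s$ steps with $i=1$, and hence at most $4\bar s/\eta$ steps with $i=2$. So it has length at most $T$. By the claim, an iteration that follows $T$ good steps must return. Thus, with probability at least $(\eps^2/4)^T$, the algorithm makes only good steps until it returns.
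\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:spectrum} and~\ref{thm:gauss} below show that each rounding routine returns an acceptable matrix with probability at least $1/2$. By Lemma~\ref{lem:search}, one run of Algorithm~\ref{alg} succeeds with probability at least $\frac12(\eps^2/4)^T$. For each scaling, we perform $\cO((4/\eps^2)^T)$ runs, abandoning a run if one of its programs is infeasible. We convert each output to a subspace by Lemma~\ref{lem:extract} and return the best one.

We have $\bar s\le\poly(1/\eps)\ln(4m)$. Since $\ln^2(4m)=\cO(m)$, it follows that $1/\eta\le m\cdot\poly(1/\eps)$. Therefore $T\le m\ln(4m)\poly(1/\eps)$, and each run takes polynomial time. If $r=1$, then $\bar s=1$ and $T\le m\cdot\poly(1/\eps)$.
\end{proof}

\section{Implementation of the Rounding Routines}
\label{sec:rounding}

\paragraph{Rounding a Concentrated Pair.}
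We begin with the routine in which the ratio $\alpha$ arises.

\begin{theorem}
\label{thm:gauss}
There is a polynomial time algorithm \RG\ that, given an $N$-concentrated pair $(A,U)\in\cR(H)$ with $s\le\bar s$, returns an acceptable matrix with probability at least $1/2$.
\end{theorem}

We use the following standard facts.

\begin{theorem}[see \cite{BLM2013} for (a) and (b), \cite{Maurey1991} for (c), and \cite{Haagerup1981} for (d)]
\label{thm:facts}
Let $g$ be a standard Gaussian vector in $\R^D$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is a polynomial, then $\operatorname{Var}f(g)\le\E\|\nabla f(g)\|^2$.
\item If $f$ is $1$-Lipschitz, then $\E e^{t(f(g)-\E f(g))}\le e^{t^2/2}$ for all $t$. Consequently, if $f_1,\dots,f_b$ are $1$-Lipschitz, then $\E\max_jf_j(g)\le\max_j\E f_j(g)+\sqrt{2\ln b}$.
\item If $K$ is a closed set, then $\Pr[g\in K]\cdot\Pr[\dist(g,K)>t]\le e^{-t^2/4}$ for all $t\ge0$.
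\item If $\sigma_1,\dots,\sigma_D$ are independent uniform signs and $z\ge2$, then $\big\|\sum_ia_i\sigma_i\big\|_{L_z}\le\gamma_z\|a\|$ for all $a\in\R^D$.
\end{enumerate}
\end{theorem}

\begin{lemma}
\label{lem:moment}
Every Gaussian vector $G$, centered or not, satisfies $(\E\|G\|^z)^{1/z}\le\gamma_z(\E\|G\|^2)^{1/2}$.
\end{lemma}
\begin{proof}
A coordinate $G_i$ has the form $a+cg$ with $g\sim N(0,1)$. By symmetry and the central limit theorem, $|a+cg|$ is the limit in distribution of $|a\sigma_0+c(\sigma_1+\dots+\sigma_D)/\sqrt D|$. Theorem~\ref{thm:facts}(d) and Fatou's lemma give $\|G_i\|_{L_z}^2\le\gamma_z^2(a^2+c^2)=\gamma_z^2\,\E G_i^2$. By the triangle inequality in $L_{z/2}$, we get $\|\sum_iG_i^2\|_{L_{z/2}}\le\gamma_z^2\,\E\|G\|^2$.
\end{proof}

The next lemma is the repair step. The radius $R$ does not depend on the dimension, and the functions need not be concentrated.

\begin{lemma}
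\label{lem:repair}
Let $g$ be a standard Gaussian vector in $\R^D$. Let $F_1,\dots,F_m:\R^D\to[0,\infty)$ be convex, with $\E F_i(g)\le\alpha$ for all $i$. With probability at least $0.9$, there is a point $g'$ such that
\[
\|g'-g\|\le R\qquad\text{and}\qquad\max_{i\in[m]}F_i(g')\le(1+2\eps)\alpha .
\]
\end{lemma}
\begin{proof}
Let $\Theta$ be the set of vectors in $\R^m$ whose entries are nonnegative integer multiples of $\eps/m$ with sum at most $1+\eps$. Then $|\Theta|=\binom{m/\eps+2m}{m}\le(3/\eps)^m$. For $\theta\in\Theta$, let
\[
K_\theta:=\Big\{u\in\R^D:\ \sum_i\theta_iF_i(u)\le(1+2\eps)\alpha\Big\}.
\]
Markov's inequality gives $\Pr[g\in K_\theta]\ge1-\frac{1+\eps}{1+2\eps}\ge\eps/2$. By Theorem~\ref{thm:facts}(c) and a union bound, the closed ball $B$ of radius $R$ around $g$ meets every $K_\theta$, except with probability at most
\[
(3/\eps)^m\cdot(2/\eps)\cdot e^{-R^2/4}\le0.1 .
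\]
Suppose that $B$ meets every $K_\theta$. Every probability vector $p\in\R^m$ is dominated coordinate-wise by some $\theta\in\Theta$, obtained by rounding up. As the $F_i$ are nonnegative, $\min_{u\in B}\sum_ip_iF_i(u)\le(1+2\eps)\alpha$. As they are convex, the minimax theorem gives
\[
\min_{u\in B}\max_{i}F_i(u)=\max_p\min_{u\in B}\sum_ip_iF_i(u)\le(1+2\eps)\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $U=U(g):=M+\Sigma^{1/2}g$, where $g$ is standard Gaussian in $\R^{ds}$ and $\Sigma$ is the covariance of $U$. The columns of $U(g)$ lie in $H^\perp$ for every $g$. Since $S_2=\Sigma+(M-N)\otimes(M-N)$, we have $\|\Sigma\|\le2\eta$. For $j\in[\ell]$, define
\[
f_j(g):=\varphi_j\big(A+U(g)U(g)^T\big)=\Big(\sum_{x\in X_j}w(x)\,\big\|\big(A^{1/2}x,\ U(g)^Tx\big)\big\|^z\Big)^{1/z}.
\]
This is a norm of an affine function of $g$, so it is convex. The algorithm samples $g$, and finds a point $g'$ that minimizes $\max_jf_j$ over the ball of radius $R$ around $g$. It returns $Z:=A+WW^T$, where $W:=U(g')$. (If $s=0$, it returns $A$.)

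We first bound the cost. Lemma~\ref{lem:moment}, applied to each vector $(A^{1/2}x,U^Tx)$, gives
\[
\E f_j(g)\le\big(\E f_j(g)^z\big)^{1/z}\le\gamma_z\,\varphi_j\big(A+\E[UU^T]\big)\le\gamma_z .
\]
For each $x$, the operator norm of the linear map $g\mapsto(U(g)-M)^Tx$ is at most its Frobenius norm, which equals
\[
\big(\E\|(U-M)^Tx\|^2\big)^{1/2}\le\big(x^T\E[UU^T]x\big)^{1/2}.
\]
By the triangle inequality, $f_j$ is therefore Lipschitz with constant $\varphi_j(\E[UU^T])\le1$. Split the groups into $m$ nonempty bundles of size at most $\lceil\ell/m\rceil$, and let $F_i$ be the maximum of $f_j$ over the $i$-th bundle. Then $F_i$ is convex, and $\E F_i(g)\le\alpha$ by Theorem~\ref{thm:facts}(b). By Lemma~\ref{lem:repair}, we have $\varphi(Z)\le(1+2\eps)\alpha$ with probability at least $0.9$.

Next we show that the columns of $W$ are nearly orthonormal. Let $u_1,\dots,u_s$ be the columns of $U$, so that $\E\|u_a\|^2=1$. The gradient of $\langle u_a,u_b\rangle$ with respect to $U$ has squared norm at most $2(\|u_a\|^2+\|u_b\|^2)$. By Theorem~\ref{thm:facts}(a), every entry of $U^TU$ has variance at most $4\|\Sigma\|\le8\eta$. Hence
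\[
\E\|U^TU-I_s\|_F^2\le8\eta s^2\le8\eps^2 ,
\]
and $\|U^TU-I_s\|\le9\eps$ with probability at least $0.9$. Moreover, $\|W-U\|_F\le\sqrt{2\eta}\,R\le2\eps$. On this event, all $s$ singular values of $W$ are at least $1-11\eps$.

Finally, we bound $\lambda_r(Z)$ on this event. The subspaces $H$ and $\range(W)$ are orthogonal, and their sum has dimension $r$. Let $v=v_1+v_2$ be a unit vector with $v_1\in H$ and $v_2\in\range(W)$. Since $0\preceq A\preceq I$, we have $A^2\preceq A$ and $(I-A)^2\preceq I-A$. The second inequality gives $\|P_H(I-A)\|^2\le\|S_1\|\le2\eps^2$. Therefore
\[
(v^TAv)^{1/2}\ge\|Av\|\ge\|P_HAv\|\ge\|v_1\|-\sqrt2\,\eps ,
\]
which implies $v^TAv\ge\|v_1\|^2-3\eps$. Also, $\|W^Tv\|^2=\|W^Tv_2\|^2\ge(1-22\eps)\|v_2\|^2$. Adding the two bounds gives $v^TZv\ge1-25\eps$. By the Courant--Fischer theorem, $\lambda_r(Z)\ge1-25\eps$.
\end{proof}

\paragraph{Rounding a Matrix That Is Far from Every Projection.}
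If $\Delta$ is large, a slight increase of the eigenvalues of $Z_0$ creates spare dimensions. We spend them to ensure that the rounding uses only blocks with many columns.

\begin{theorem}
\label{thm:spectrum}
There is a polynomial time algorithm \RS\ that, given any $Z_0\in\cF$ with $\Tr(Z_0-Z_0^2)\ge\Delta_0$, returns an acceptable matrix with probability at least $1/2$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
We work in an eigenbasis of $Z_0$, with eigenvalues $\lambda_1,\dots,\lambda_d$. If $\lambda_a\le\eps^2$, call the index $a$ \emph{small} and put $\lambda_a':=(1+\eps)\lambda_a$. Otherwise let $\lambda'_a$ be $\min\{1,(1+\eps)\lambda_a\}$ rounded up to a multiple of $\eps^3$. In both cases,
\[
\lambda_a+\eps\lambda_a(1-\lambda_a)\le\lambda_a'\le\min\{1,(1+2\eps)\lambda_a\}.
\]
In particular, $\sum_a\lambda'_a\ge r+\eps\Delta_0$.

Put the small indices in one block, and split the other indices into blocks according to the value of $\lambda'_a$. There are at most $2\eps^{-3}$ blocks. The \emph{mass} of a block $J$ is $\mu_J:=\sum_{a\in J}\lambda'_a$. Discard the blocks of mass less than $h$. For each remaining block $J$, we create a random matrix $U_J$ with $t_J:=\lfloor\mu_J\rfloor\ge h$ columns in $\R^J$, as follows.
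\begin{itemize}
\item If $J$ is not the small block, $U_J$ is a uniformly random orthonormal $t_J$-frame in $\R^J$. This is possible because $\mu_J\le|J|$.
\item If $J$ is the small block, $U_J$ has independent Gaussian entries, and those in row $a$ have mean $0$ and variance $\lambda'_a/\mu_J$.
\end{itemize}
Let $U$ consist of all these columns. The algorithm returns $Z:=UU^T$.

We first bound $\lambda_r(Z)$. Each block contributes at least $\mu_J-h$ columns, so $U$ has at least $r+\eps\Delta_0-2h\eps^{-3}=r$ columns. Different blocks are orthogonal, so it remains to consider the small block $J$, if it was kept. Write $t=t_J$. For a unit vector $v\in\R^t$, the variable $\|U_Jv\|^2$ is distributed as $\sum_ac_ag_a^2$, where the $g_a$ are independent standard Gaussians, $\sum_ac_a=1$, and $0\le c_a\le c:=2\eps^2/t$. By \cite[Lemma 1]{LM2000}, for every $\tau>0$,
\[
\Pr\Big[\big|\|U_Jv\|^2-1\big|>2\sqrt{c\tau}+2c\tau\Big]\le2e^{-\tau}.
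\]
Take $\tau=8t$ and a union bound over a $\frac14$-net of the unit sphere of size at most $9^t$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Hence $\|U_J^TU_J-I\|\le2(8\eps+32\eps^2)\le17\eps$, except with probability $2\cdot9^te^{-8t}<0.01$. On this event, $\lambda_r(Z)\ge1-17\eps$.

We now bound the cost. Let $p:=z+\eps^{-1}\ln(4\ell)$. A chi-square variable satisfies $\E(\chi_t^2)^i=t(t+2)\cdots(t+2i-2)$. Taking $i=\lceil p/2\rceil$ gives $\|\chi^2_t\|_{L_{p/2}}\le t+p$. We claim that, for every $x$ and every kept block $J$,
\begin{equation}
\label{eq:block}
\big\|\,\|U_J^Tx\|^2\big\|_{L_{p/2}}\le\frac{t_J+p}{\mu_J}\sum_{a\in J}\lambda'_ax_a^2\le\Big(1+\frac ph\Big)\sum_{a\in J}\lambda'_ax_a^2 .
\end{equation}
For the small block, $\|U_J^Tx\|^2$ is distributed as $\chi^2_{t_J}\cdot\mu_J^{-1}\sum_{a\in J}\lambda'_ax_a^2$, and \eqref{eq:block} follows. For any other block, it is distributed as $\beta\sum_{a\in J}x_a^2$, where $\beta$ is the squared length of the first $t_J$ coordinates of a random unit vector in $\R^J$. The product of $\beta$ and an independent $\chi^2_{|J|}$ variable is a $\chi^2_{t_J}$ variable. So $\|\beta\|_{L_{p/2}}\le(t_J+p)/|J|$. This gives \eqref{eq:block}, because $\lambda'_a/\mu_J=1/|J|$ on such a block.

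Summing over the blocks, we get $\big\|\,\|U^Tx\|^2\big\|_{L_{p/2}}\le\kappa^2\,x^TZ_0x$, where $\kappa^2:=(1+2\eps)(1+p/h)$. The triangle inequality in $L_{p/z}$ then gives $\|\varphi_j(Z)\|_{L_p}\le\kappa\,\varphi_j(Z_0)\le\kappa$ for every $j$. By Markov's inequality and a union bound, with probability at least $3/4$,
\[
\varphi(Z)\le(4\ell)^{1/p}\kappa\le e^{\eps}\kappa .
\]
Since $\ln(4\ell)\le\ln(4m)+\ln\lceil\ell/m\rceil$ and $z=\cO(\gamma_z^2)$, we have
\[
p/h\le\eps^2\big(z+1+\ln\lceil\ell/m\rceil\big)=\cO(\eps^2\alpha^2).
\]
As $\alpha\ge1$, it follows that $e^\eps\kappa\le(1+\cO(\eps))\alpha$.
\end{proof}

\section{Affine Subspaces and \oracle}
\label{sec:extensions}

\paragraph{Socially Fair Affine Subspace Approximation.}
The affine problem reduces to the linear one by adding a large coordinate.

\begin{theorem}
\label{thm:affine}
Theorem~\ref{thm:main} also holds for affine subspaces.
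\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Replace each $x$ by $\hat x:=(x,\Lambda)\in\R^{d+1}$, with $\Lambda>0$ chosen below. Apply Theorem~\ref{thm:main} with dimension $q+1$, and let $W$ be the output. For any $q$-dimensional affine subspace $V$, the distance from $\hat x$ to the linear span of $V\times\{\Lambda\}$ is at most $\dist(x,V)$. So, when the algorithm succeeds, $W$ has cost at most $(1+\eps)\alpha\cdot\opt$, where $\opt$ is the affine optimum.

Fix $x_0\in X$. Then $\dist(\hat x_0,W)\le\rho:=2\alpha\fcost(\{0\},X)/w(x_0)^{1/z}$, and $\rho$ does not depend on $\Lambda$. Choose an integer $\Lambda>\rho+(\|x_0\|+\rho)/\eps$ with polynomially many bits. Rescaling the point of $W$ nearest to $\hat x_0$ gives a vector $(v,1)\in W$ with $\|v\|\le\eps$. Thus $V:=\{y:(y,\Lambda)\in W\}$ is an affine subspace of dimension $q$, and we return it. If $(y,t)$ is the point of $W$ nearest to $\hat x$, then $y+(\Lambda-t)v\in V$. Therefore
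\[
\dist(x,V)\le\|x-y\|+\eps|\Lambda-t|\le(1+\eps)\dist(\hat x,W).
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\paragraph{An Optimal Implementation of \oracle.}
Theorem~\ref{thm:main} allows arbitrary weights, so it can meet a separate budget for each group. We use this to treat the clusters one at a time. We then combine the results by a standard method for scheduling on a fixed number of unrelated machines \cite{JP2001}.

\begin{theorem}
\label{thm:oracle}
The \oracle\ problem for linear or affine subspaces has a randomized $(1+\eps)\gamma_z$-approximation algorithm that runs in time $(2\ell)^{\ell\cdot\poly(1/\eps)}\poly(k,n,d,L)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $c_i(V)\in\R^\ell$ have $j$-th entry $\sum_{x\in P_i\cap X_j}w(x)\dist(x,V)^z$, and let $V_1^*,\dots,V_k^*$ be optimal. An optimum of zero is detected by computing ranks. Otherwise, as in \eqref{eq:scale}, we may assume that $\|\sum_ic_i(V_i^*)\|_\infty\in[(1+\eps)^{-1},1]$.

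Let $\Gamma$ consist of the numbers $(\eps/k)(1+\eps)^a$ for $a=0,1,\dots$, up to the first one that is at least $1$. Since $(\ln t)^\ell\le\ell!\,t$ for $t\ge1$, we have $|\Gamma|^\ell\le(2\ell/\eps)^{\cO(\ell)}k$. For each cluster $P_i$ and each $\beta\in\Gamma^\ell$, divide the weights in group $j$ by $\beta_j$, and run Theorem~\ref{thm:main} or~\ref{thm:affine} on $P_i$, with $m$ equal to the number of groups that meet $P_i$. Repeat each run $\cO(\log 2k)$ times, and collect the vectors $c_i(V)$ of the outputs in a list $\mathcal L_i$.

If $\beta$ is $c_i(V_i^*)$ rounded up to $\Gamma^\ell$, the reweighted optimum is at most $1$. A successful run then gives $c_i(V)\le((1+\eps)\gamma_z)^z\beta$. The sum of these $k$ vectors $\beta$ has entries at most $1+2\eps$. So, with probability at least $2/3$, there is a selection of one vector from each list whose sum has all entries at most
\[
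K:=(1+2\eps)\big((1+\eps)\gamma_z\big)^z .
\]
It remains to find an almost equally good selection. Call $i$ \emph{light} if $\mathcal L_i$ contains a vector with all entries at most $\eps K/\ell$, and \emph{heavy} otherwise. The entries of the selection above add up to at most $\ell K$, so at most $\ell^2/\eps$ indices are heavy. Round the entries in the heavy lists down to multiples of $\eps^2K/\ell^2$. This changes each entry of a sum by at most $\eps K$. By dynamic programming, we find all rounded sums $\sigma\in[0,K]^\ell$ of selections from the heavy lists. There are at most $(\ell^2/\eps^2+1)^\ell$ of them.

For each $\sigma$, solve the linear program that chooses a convex combination from each light list so that their sum plus $\sigma$ has entries at most $K$. It is feasible for some $\sigma$. It has one equation per light list and $\ell$ further constraints, so a basic solution is fractional on at most $\ell$ lists. On each of these lists, choose instead a vector with entries at most $\eps K/\ell$. The true sum of the resulting selection has entries at most $(1+2\eps)K$. Taking $z$-th roots gives the ratio $(1+\cO(\eps))\gamma_z$.
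\end{proof}

The framework of \cite{GGDL2022} calls this oracle on every $k$-partition of a coreset. With Theorem~\ref{thm:oracle}, its ratio for socially fair $(q,k,z)$ linear subspace clustering becomes $(1+\eps)\gamma_z$.

\section{Hardness of Socially Fair Subspace Approximation}
\label{sec:hardness}

\paragraph{The Approximation Ratio.}
For $z>2$ and $\eps>0$, linear subspace approximation with one group is NP-hard to approximate within $\gamma_z-\eps$ \cite{GRSW2016}. Copying the group extends this to every constant $\ell$. It also extends to affine subspaces. For a linear subspace $V$ and any vector $v$,
\begin{equation}
\label{eq:sym}
\dist(x,v+V)+\dist(-x,v+V)\ge2\dist(x,V).
\end{equation}
Hence, after adding $-x$ for each point $x$, translating a subspace away from the origin never lowers its cost. So the ratio $\gamma_z$ in Theorems~\ref{thm:main}, \ref{thm:affine} and~\ref{thm:oracle} is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

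\paragraph{The Running Time.}
The randomized ETH states that 3SAT has no bounded-error algorithm whose running time is subexponential in the number of variables. By \cite{IPZ2001}, we may assume that the number of clauses is linear in the number of variables.

\begin{theorem}
\label{thm:eth}
There is a constant $c>0$ such that the following holds under the randomized ETH. For every $\delta>0$, no algorithm with running time $2^{\ell^{1-\delta}}\poly(n,d,L)$ approximates socially fair linear or affine subspace approximation within $(\log\ell)^c$ for all large $\ell$. This holds even if $q=d-1$ and every group is a single point.
\end{theorem}

Reductions from two-prover games to the width appear in \cite{VVYZ2007}. Here we need one that creates an almost linear number of points. A Label Cover instance is a bipartite multigraph $(\mathcal A,\mathcal B,E)$ with alphabets $\Sigma_{\mathcal A},\Sigma_{\mathcal B}$ and a map $\pi_e:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$ for each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. The value of the instance is the largest fraction of edges that a labeling satisfies. We always delete isolated vertices.

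\begin{theorem}[Moshkovitz and Raz \cite{MR2010}]
\label{thm:mr}
For every $\theta=\theta(\nu)>0$, a 3SAT formula of size $\nu$ can be reduced to a Label Cover instance with $|E|\le\nu^{1+o(1)}\poly(1/\theta)$, $\log|\Sigma_{\mathcal A}|\le\poly(1/\theta)$ and $|\Sigma_{\mathcal B}|\le\poly(1/\theta)$, in time polynomial in $\nu$ and the size of the output. The value is $1$ if the formula is satisfiable, and at most $\theta$ otherwise.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Apply Theorem~\ref{thm:mr} with $1/\theta=\lceil(\log\nu)^{c_0}\rceil$. We choose the constant $c_0>0$ so small that every quantity of the form $\exp(\poly(1/\theta))$ in this proof is $\nu^{o(1)}$.

We first make the degrees in $\mathcal A$ small. Let $D:=\lceil\theta^{-2}\ln(100|\Sigma_{\mathcal A}||\Sigma_{\mathcal B}|)\rceil=\poly(1/\theta)$. Replace each $a\in\mathcal A$ by $\deg(a)$ copies. Give each copy $D$ edges, drawn independently and uniformly from the edges at $a$, together with their maps. This preserves value $1$. Suppose instead that the value was at most $\theta$, and fix a labeling of $\mathcal B$. By Hoeffding's lemma, the fraction of new edges satisfied by the best labeling of the copies has mean at most $\theta+\sqrt{\ln|\Sigma_{\mathcal A}|/(2D)}\le2\theta$. By the bounded differences inequality, it exceeds $3\theta$ with probability at most $e^{-2\theta^2D|E|}$. There are at most $|\Sigma_{\mathcal B}|^{|E|}$ labelings of $\mathcal B$, so the new value is at most $3\theta$ with probability at least $0.99$. From now on, $(\mathcal A,\mathcal B,E)$ denotes the new instance.

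Let $d:=|E||\Sigma_{\mathcal B}|$. A vector $u\in\R^d$ has one part $u_e\in\R^{\Sigma_{\mathcal B}}$ for each edge. Define the positive semidefinite quadratic form
\[
Q(u):=\sum_{b\in\mathcal B}\frac{\deg(b)}{|E|}\Big\|\frac1{\deg(b)}\sum_{e\ni b}u_e\Big\|^2\le\max_e\|u_e\|^2 .
\]
For $a\in\mathcal A$, let $u_a:=(u_e)_{e\ni a}\in\R^{d_0}$, where $d_0:=D|\Sigma_{\mathcal B}|$. For a label $t\in\Sigma_{\mathcal A}$, let $\chi_{a,t}\in\R^{d_0}$ be the vector whose part $e$ is the indicator vector of $\pi_e(t)$. Let $K_a$ be the convex hull of the vectors $\pm\chi_{a,t}$.

The form $Q$ is convex and has nonnegative coefficients. So its maximum over $\prod_aK_a$ is attained at a point with $u_a=\chi_{a,t(a)}$ for all $a$. At such a point, the average of the $u_e$ at each $b$ is a probability vector. Its squared norm is at most its largest entry, which is the fraction of edges at $b$ satisfied by the best label for $b$. Hence the maximum of $Q$ over $\prod_aK_a$ is at most the value of the instance. It equals $1$ if the value is $1$.

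Next we approximate $K_a$ by a polytope with few facets. Let $\mu:=\theta/(4d_0)$, let $\mathcal G:=\mu\mathbb Z^{d_0}\cap[-1,1]^{d_0}$, and let $h_a(\sigma):=\max_t|\langle\sigma,\chi_{a,t}\rangle|$ be the support function of $K_a$. Define
\[
\mathcal P:=\big\{u\in\R^d:\ |\langle\sigma,u_a\rangle|\le h_a(\sigma)+\mu\quad\forall a\in\mathcal A,\ \sigma\in\mathcal G\big\}\supseteq\prod_aK_a .
\]
Let $u\in\mathcal P$. Taking $\sigma$ to be a coordinate vector shows that $\|u\|_\infty\le2$. Every $\psi\in[-1,1]^{d_0}$ is within $\mu$ of some $\sigma\in\mathcal G$ in each coordinate, so
\[
\langle\psi,u_a\rangle\le h_a(\sigma)+\mu+2d_0\mu\le h_a(\psi)+4d_0\mu=h_a(\psi)+\theta .
\]
By duality, there is $u'_a\in K_a$ with $\|u_a-u'_a\|_1\le\theta$. If the value is at most $3\theta$, it follows that $\sqrt{Q(u)}\le\sqrt{Q(u')}+\sqrt{Q(u-u')}\le\sqrt{3\theta}+\theta$.

The form $Q'(u):=Q(u)+\theta\|u\|^2/(4d)$ is positive definite. Its maximum over $\mathcal P$ is at least $1$ if the value is $1$, and at most $9\theta$ if the value is at most $3\theta$. Compute an invertible rational matrix $B$ with $Q'(u)\le\|Bu\|^2\le4Q'(u)$. To do so, write $Q'$ as a weighted sum of $d$ squares by Gaussian elimination, and round the weights up to powers of $4$.

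Write $\mathcal P=\{u:|\langle p_j,u\rangle|\le1\ \forall j\in[\ell]\}$, with one vector $p_j$ for each pair $(a,\sigma)$. Here $\ell=|\mathcal A||\mathcal G|\le\nu^{1+o(1)}$. Group $j$ consists of the single point $x_j:=B^{-T}p_j$, with weight $1$. The distance from $x_j$ to the hyperplane with normal $Bu$ is $|\langle p_j,u\rangle|/\|Bu\|$. Therefore
\[
\opt=1\big/\max_{u\in\mathcal P}\|Bu\| .
\]
The point set is symmetric about the origin, so by \eqref{eq:sym} this is also the affine optimum. If the formula is satisfiable, then $\opt\le1$. Otherwise $\opt\ge1/(6\sqrt\theta)$ with probability at least $0.99$. For $c:=c_0/3$ and large $\nu$, this gap exceeds $(\log\ell)^c$. An algorithm as in the theorem would thus decide 3SAT in time $2^{\nu^{1-\delta+o(1)}}$, contradicting the randomized ETH.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For $z\ge2$ and any constant number of groups, socially fair subspace approximation has the same approximation threshold $\gamma_z$ as the problem with one group. This holds for linear and affine subspaces of any dimension, and for any number of given clusters. The number of groups affects only the running time, and under the randomized ETH the right dependence is $2^{\ell^{1\pm o(1)}}$. This settles the subspace part of the question in \cite{GGDL2022} for $z\ge2$. We have not addressed its center-based part, or the range $z<2$, where the relaxations are not convex. It also remains open whether the whole trade-off in Theorem~\ref{thm:main} is tight, that is, whether the ratio $\sqrt{2\delta\ln\ell}$ requires time $2^{\ell^{1-\delta-o(1)}}$.

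\appendix
\section{Numerical Precision}
\label{app:precision}
In this appendix, $\poly$ means $\poly(n,d,L,1/\eps)$. We compute with $\omega$ bits of precision, where $\omega$ is a sufficiently large polynomial. The subspace $H$ is stored through a rational, nearly orthonormal basis of $H^\perp$, and $N$ is rounded after every step.

Under \eqref{eq:scale}, the sets $\cF$ and $\cR(H)$ have polynomially bounded diameter and contain balls of radius $2^{-\poly}$ within their affine hulls. For $\cF$, mix $\Pi$ with $(r/d)I$, giving the latter weight $2^{-\poly}$. For $\cR(H)$, mix the moments of the pair $(\Pi-U^*U^{*T},U^*)$ in the same way with those of $(I/2,U)$, where the columns of $U$ are independent with distribution $N(0,P_{H^\perp}/\dim H^\perp)$. In both cases the slack $\varphi(\Pi)\le(1+\eps)^{-1}$ absorbs the change in cost.

The ellipsoid method \cite{GLS1988} therefore finds, in polynomial time, feasible points whose objective is within $2^{-\omega}$ of the optimum. By strong convexity, the computed $Z_0$ is within $2^{-\Omega(\omega)}$ of the exact one. The dual objective in \eqref{eq:dual} is concave and Lipschitz in $(Y_1,Y_2)$, and it is evaluated by a linear minimization over $\cR(H)$. So it can be maximized to the same accuracy. Spectral decompositions are computed with backward error $2^{-\omega}$. Gaussian samples and random frames can be coupled to exact ones with error $2^{-\omega}$, except with probability $2^{-\omega}$.

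The functions $\varphi_j^2$, the eigenvalues and the potentials are Lipschitz with constant $2^{\poly}$ on the relevant domains, and the matrix square root is $\frac12$-H\"older. So all inequalities in the analysis hold up to an additive error $2^{\poly-\Omega(\omega)}$, which affects only the constants. The two tests in Algorithm~\ref{alg} are also safe. For the first, Theorem~\ref{thm:spectrum} needs only that the computed $Z_0$ is feasible. For the second, if the best pair found is not concentrated, then \eqref{eq:dual} holds with $2-o(1)$ in place of $2$, whereas Lemma~\ref{lem:search} needs only the bound $1$. This slack also guarantees that, after good steps, Case A or Case B holds with $\Tr Y_i\ge1/\poly$, so the normalization of $Y_i$ is stable.
\end{document}
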